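# Universal Taylor Kernels on Normalized Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Taylor kernel $\sum_n a_n\langle x,x'\rangle^n$ is universal on a ball only if the indices of its non-zero coefficients satisfy a Müntz condition. If the inputs are normalized by a norm on $\mathbb R^d$, this condition disappears: infinitely many even and infinitely many odd indices suffice. We ask whether normalization has the same effect on infinite-dimensional input spaces. For compact subsets of the unit sphere of $L_p$, it does if $p$ is an even integer. For every other $p$, and then for every equivalent norm, the full Müntz condition is necessary and sufficient. For $C(\Omega)$ the same two cases occur, according to whether the compact metric space $\Omega$ is countable. The negative results follow from a general theorem that links universality to separating polynomials in the sense of Kurzweil. Finally, in every infinite-dimensional Banach space an arbitrarily small change of the norm makes the Müntz condition necessary.

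## 1 Introduction

The consistency theory of support vector machines (SVMs) relies on universal kernels, that is, on continuous kernels whose reproducing kernel Hilbert space (RKHS) is dense in the continuous functions [16]. Christmann and Steinwart [5] gave a recipe for such kernels on a compact metric space $X$. One maps $X$ continuously and injectively into a separable Hilbert space by some $\rho$ and sets $k(x,x')=\sum_n a_n\langle\rho(x),\rho(x')\rangle^n$ with all $a_n>0$. See [18, 21] for later developments. In their examples the inputs are measures or signals, and $\rho$ is linear. Inputs of this kind are often normalized before they reach the kernel:

- histograms and measures are divided by their total mass,
- signals are scaled to unit energy or to unit peak amplitude,
- covariance operators are divided by a Schatten norm.

As [5] mentions, not all coefficients $a_n$ need to be positive. In finite dimensions it is known which ones are needed, and normalization changes the answer. Write $N:=\{n:a_n>0\}$. On a ball of $\mathbb R^d$, universality requires that $\sum 1/n$ diverges over both the even and the odd positive elements of $N$, see [7, 15, 20]. This is Müntz's theorem applied to a segment through the origin. The Euclidean sphere contains no such segment, and there it suffices that $N$ contains infinitely many even and infinitely many odd numbers [17]. The latter condition also describes strict positive definiteness on the Hilbert sphere [14].

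For other norms on $\mathbb R^d$, the matter is settled by Kroó's conjecture on approximation by homogeneous polynomials. After partial results in [2, 11, 19], this conjecture was recently proved by Colbrook [6]. Thus, in finite dimensions, normalizing by any norm makes arbitrarily long gaps in the Taylor series harmless. We are not aware of any work on the corresponding question for the infinite-dimensional inputs of [5].

*Our aim is to determine whether normalization still removes the Müntz condition when the inputs form a compact subset of an infinite-dimensional Banach space.* One may expect that it does. A sphere meets each ray only once, every finite-dimensional section of it is covered by [6], and compact sets are close to finite-dimensional ones. Nevertheless, for many classical norms, normalization does not weaken the Müntz condition at all.

The reason is that in many Banach spaces real polynomials obey a maximum principle. Up to any prescribed degree, a point inside the ball can then be replaced by a signed measure of almost unit total variation close to the sphere. Polynomials of that degree therefore cannot tell the sphere from a thick shell, and a shell does contain radial segments. No measure achieves this for all degrees at once. We therefore alternate radial steps, each of which removes finitely many degrees, with sweeps towards the sphere. The main work is to keep the whole process inside a compact set, for every $N$ that violates the Müntz condition.

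Section 2 states the results and applies them to measures, signals and operators. Section 3 discusses their scope, and Section 4 contains the proofs.

## 2 Main results

Throughout, $E$ is a real Banach space of dimension at least two, with closed unit ball $B_E$, unit sphere $S_E$ and dual $E'$. We fix a bounded, linear and injective map $\rho:E\to\mathcal H$ into a separable Hilbert space. Such a map exists, for example, if $E$ is separable, and our criteria do not depend on its choice. For a power series $K(t)=\sum_{n\ge0}a_nt^n$ that converges on $\mathbb R$ and has coefficients $a_n\ge0$, we consider

$$k(x,x'):=K\big(\langle\rho(x),\rho(x')\rangle_{\mathcal H}\big),\qquad N:=\{n\in\mathbb N_0:a_n>0\}. \tag{1}$$

We call $k$ *sphere-universal* if its restriction to every compact $X\subset S_E$ is universal. The two conditions from the introduction are

$$N\text{ contains infinitely many even and infinitely many odd numbers}, \tag{I}$$

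$$\sum_{n\in N\setminus\{0\},\ n\text{ even}}\frac1n=\infty\qquad\text{and}\qquad\sum_{n\in N,\ n\text{ odd}}\frac1n=\infty. \tag{M}$$

The following essentially known fact shows that they are the two extreme possibilities.

**Proposition 2.1** *Condition (M) implies that $k$ is sphere-universal, and sphere-universality implies (I).*

Our first result decides between these extremes for the classical function spaces.

**Theorem 2.2** *The following statements hold:*

i) *Let $E=L_p(\nu)$ be infinite-dimensional, where $\nu$ is $\sigma$-finite and $1\le p\le\infty$. If $p$ is an even integer, then $k$ is sphere-universal if and only if (I) holds. Otherwise, $k$ is sphere-universal if and only if (M) holds.*

ii) *Let $E=C(\Omega)$ for a compact metric space $\Omega$. If $\Omega$ is countable, then $k$ is sphere-universal if and only if (I) holds. Otherwise, $k$ is sphere-universal if and only if (M) holds.*

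*In the cases governed by (M), the criterion remains the same for every equivalent norm on $E$.*

To state the general results behind this theorem, recall that an *$n$-homogeneous polynomial* is a function $x\mapsto A(x,\dots,x)$, where $A$ is a bounded $n$-linear form. For $n=0$ we mean a constant. A *polynomial* is a finite sum of such functions. A homogeneous polynomial $Q$ of positive degree on a Banach space $F$ is *separating* if $\inf_{S_F}Q>0$. Whether such a polynomial exists does not depend on the choice among equivalent norms. By a theorem of Kurzweil [12], see also [9], the space $\ell_p$, $1\le p<\infty$, has one if and only if $p$ is an even integer.

We call two mutually singular Borel probability measures $\mathrm P_+,\mathrm P_-$ with compact supports *$N$-twins* if

$$\int Q\,d\mathrm P_+=\int Q\,d\mathrm P_-\qquad\text{for all $n\in N$ and all $n$-homogeneous polynomials } Q. \tag{2}$$

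By Lemma 4.1 below, every function in the RKHS of $k$ then has the same mean under both measures. Hence $k$ is neither universal nor characteristic on the union of their supports. For SVMs this has a concrete meaning. If two equally likely classes have the distributions $\mathrm P_+$ and $\mathrm P_-$, then the Bayes risk is zero. Yet every $f$ in the RKHS has hinge risk at least
$$\tfrac12\int(1-f)\,d\mathrm P_++\tfrac12\int(1+f)\,d\mathrm P_-=1,$$
which is the risk of $f=0$.

**Theorem 2.3** *Assume that $E$ has a closed infinite-dimensional subspace $F$ such that*

a) *$F$ is isomorphic to a uniformly convex space or to $\ell_1$, and*

b) *$F$ has no separating polynomial.*

*If (M) fails, then there are $N$-twins on $S_E$. Consequently, $k$ is sphere-universal if and only if (M) holds.*

In the opposite direction, gaps are harmless whenever the normalization is carried out by countably many polynomials. Recall that $E$ has the *approximation property* if the identity can be approximated, uniformly on each compact set, by bounded operators of finite rank.

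**Theorem 2.4** *Let $E$ have the approximation property and let $X\subset E$ be compact. Suppose that $Q_1,Q_2,\dots$ are homogeneous polynomials of positive degrees such that $|Q_i|\le1$ on $X$ for all $i$, and such that each $x\in X$ satisfies $|Q_i(x)|=1$ for some $i$. If (I) holds, then $k$ is universal on $X$.*

Neither assumption of Theorem 2.3 can be dropped. Indeed, $\ell_2$ satisfies a) and $c_0$ satisfies b), see [9], while Theorem 2.4 applies to the spheres of both spaces.

For uniformly convex $E$, the two theorems identify separating polynomials as the decisive property. If a single kernel violating (M) is sphere-universal for a single equivalent norm, then $E$ has a separating polynomial $Q$. Conversely, given $Q$ and the approximation property, scaling the inputs to $Q(x)=1$ makes (I) sufficient. Such spaces are rare. A separating polynomial yields a non-zero $C^\infty$ function with bounded support, and by [8] an infinite-dimensional space with such a function contains an isomorphic copy of $c_0$ or of some $\ell_p$ with even $p$.

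Even in these spaces the benefit of normalization is unstable, as our last result shows.

**Theorem 2.5** *Let $E$ be infinite-dimensional and $\delta>0$. Then there is a norm $\|\cdot\|_*$ on $E$ with $(1+\delta)^{-1}\|x\|\le\|x\|_*\le(1+\delta)\|x\|$ whose unit sphere carries $N$-twins for every $N$ violating (M).*

Let us compare this with [6]. There it is shown that, for every norm on $\mathbb R^d$, every continuous function on the unit sphere is uniformly approximated, as $n\to\infty$, by sums of two homogeneous polynomials of degrees $n$ and $n+1$. Separating even and odd parts and using Lemma 4.1, we see that (I) implies sphere-universality if $\dim E<\infty$. Together with Theorem 2.5 this gives a characterization: *(I) implies sphere-universality for all equivalent norms on $E$ if and only if $E$ is finite-dimensional.* None of the numbered results depends on [6].

In the following examples, $K_\square(t):=\sum_{j\ge0}t^{j^2}/(j^2)!$ serves as a series that satisfies (I) but not (M).

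**Example 1: probability measures and signed measures.**
Let $\Omega$ be an infinite compact metric space with a universal kernel, let $\mathcal H$ be its RKHS, and let $\rho$ be the mean embedding. This map is injective on the space $E$ of finite signed measures with the total variation norm.

On the set $\mathcal M_1(\Omega)$ of probability measures with the weak topology, the kernel (1) is universal as soon as $K$ is not a polynomial. To see this, identify $\mathcal M_1(\Omega)$ with its compact image in $\mathcal H$ as in [5], and let $\mu$ annihilate the RKHS of $k$. By Lemma 4.1, $\int\ell^n d\mu=0$ for all $n\in N$ and $\ell\in\mathcal H'$. Since $\mathcal H$ is dense in $C(\Omega)$, the constant $1$ is a uniform limit of such functionals on $\mathcal M_1(\Omega)$. Hence $\int(1+t\ell)^nd\mu=0$ for all $t\in\mathbb R$, so the moments of $\mu$ of all orders vanish. By [5, Theorem 2.2], $\mu=0$.

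For signed measures of total variation one, in contrast, Theorem 2.3 applies, because $E$ contains $\ell_1$. There $K_\square$ does not even give a characteristic kernel.

**Example 2: signal processing.**
Consider $k(g,g')=K_\square\big(\int_0^1gg'\,dt\big)$. By Theorem 2.2, this kernel is universal on every compact set of signals with unit energy in $L_2([0,1])$. The same holds for normalization in $L_4$, but not in $L_3$. It also fails for continuous signals with unit peak amplitude. This last failure is invisible after any discretization, since Theorem 2.4 applies to $\{x\in\mathbb R^d:\max_i|x_i|=1\}$ for every $d$.

**Example 3: operators.**
Let $E$ be the Schatten class of order $p\in[1,\infty)$ on $\ell_2$, and let $\rho(x):=DxD$ for an injective self-adjoint Hilbert–Schmidt operator $D$. The space $E$ has the approximation property, and its diagonal operators form a copy of $\ell_p$. For even $p$, the function $\|x\|^p=\operatorname{tr}\big((x^*x)^{p/2}\big)$ is a polynomial. So the criterion is again (I) for even $p$ and (M) otherwise.

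## 3 Discussion

If all Taylor coefficients are positive, then universality passes from $\mathbb R^d$ to non-standard input spaces without change [5]. We have shown that this is no longer true for series with gaps and normalized inputs. The answer then depends on the polynomials of the ambient Banach space, although the kernel itself only uses a Hilbert space inner product.

Two questions remain open. First, we have not classified all norms, and we do not know whether some norm leads to a criterion strictly between (I) and (M). Second, the compact sets carrying our twins depend on $N$, and we have no control over their regularity. It would be interesting to find the exact criterion for a fixed class, such as the peak-normalized signals with a given Lipschitz constant.

## 4 Proofs

From now on, a *measure* is a finite signed Borel measure with compact support, and $\|\mu\|$ is its total variation. For $L\subset\mathbb N_0$, we call $\mu$ *$L$-null* if it annihilates all homogeneous polynomials with degree in $L$. We call $L$ *thin* if $\sum_{n\in L\setminus\{0\}}1/n<\infty$. By the Hahn–Banach and Riesz theorems, $k$ is universal on a compact set $X$ if and only if no non-zero measure on $X$ annihilates its RKHS.

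**Lemma 4.1** *A measure $\mu$ on a compact set $X\subset E$ annihilates the RKHS of $k$ if and only if $\int\ell^nd\mu=0$ for all $\ell\in E'$ and $n\in N$. If $E$ has the approximation property, this holds if and only if $\mu$ is $N$-null.*

**Proof:** The squared norm of the functional $f\mapsto\int f\,d\mu$ on the RKHS is
$$\iint k\,d\mu\,d\mu=\sum_{n\in N}a_n\Big\|\int\rho(x)^{\otimes n}d\mu(x)\Big\|^2_{\mathcal H^{\otimes n}}.$$
It vanishes if and only if $\int\langle\rho(x),w\rangle^nd\mu(x)=0$ for all $w\in\mathcal H$ and $n\in N$. Moreover, every $\ell\in E'$ is a uniform limit on $X$ of functions $\langle\rho(\cdot),w\rangle$. Indeed, a measure $\nu$ on $X$ that annihilates these functions satisfies $\rho(\int x\,d\nu)=0$, hence $\int x\,d\nu=0$, and hence $\int\ell\,d\nu=0$. This proves the first assertion.

If $E$ has the approximation property, then an $n$-homogeneous polynomial $Q$ is a uniform limit on $X$ of polynomials $Q\circ T$ with $T$ of finite rank. By polarization, these are linear combinations of powers $\ell^n$. ∎

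***Proof of Proposition 2.1:*** Assume (M), and let $\mu$ annihilate the RKHS on a compact $X\subset S_E$. Müntz's theorem [3] states that powers $t^n$ with distinct positive integer exponents and $\sum1/n=\infty$ span a dense subspace of $\{f\in C[0,R]:f(0)=0\}$. Applying it to each parity, we can approximate every $t^j$, $j\ge1$, on $[-R,R]$ by combinations of $t^n$, $n\in N$. Thus $\mu-\mu(X)\delta_0$ annihilates $\ell^j$ for all $\ell\in E'$ and $j\ge0$. The exponential kernel is universal on $X\cup\{0\}$ by [5, Theorem 2.2], so Lemma 4.1 gives $\mu=\mu(X)\delta_0$. Since $0\notin X$, we obtain $\mu=0$.

Now suppose that $N$ has only finitely many elements of some parity, and let $X$ be the unit sphere of a two-dimensional subspace. The measures on $X$ with that parity under $x\mapsto-x$ form an infinite-dimensional space. On this space, being $N$-null amounts to finitely many linear conditions. Hence $k$ is not universal on $X$. ∎

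***Proof of Theorem 2.4:*** Replacing $X$ by $X\cup(-X)$ and $Q_i$ by $Q_i^2$, we may assume that $X$ is symmetric and that each $Q_i$ is non-negative and of even degree. Let $\mu$ be an $N$-null measure on $X$. Its even and odd parts are $N$-null as well, so we may assume that $\mu$ is even or odd.

Fix $i$, let $d$ be the degree of $Q_i$, and put $X_i:=X\cap\{Q_i=1\}$. By (I), there is an $r\in\{0,\dots,d-1\}$ with the parity of $\mu$ such that infinitely many $n\in N$ are congruent to $r$ modulo $d$. Let $\ell\in E'$, and let $R$ be a homogeneous polynomial of degree $jd$, where $j\geq0$. For all large such $n$ we have
$$\int R\,\ell^r\,Q_i^{(n-r)/d-j}\,d\mu=0.$$
Dominated convergence yields $\int_{X_i}R\,\ell^rd\mu=0$.

These polynomials $R$ span a unital algebra of even functions, which separates $x$ from $x'$ unless $x'=\pm x$. By the Stone–Weierstraß theorem, this algebra is dense in the even continuous functions on $X$. The measure $\ell^r\mu|_{X_i}$ is even, and therefore zero. Since $0\notin X$, finitely many sets $\{\ell\ne0\}$ cover $X$, so $\mu|_{X_i}=0$. Finally, the countably many sets $X_i$ cover $X$, and thus $\mu=0$. ∎

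For the negative results, we first dispose of the parities.

**Lemma 4.2** *Suppose that for every thin $L$ and every $n_*\in\mathbb N\setminus L$ there is a measure on $S_E$ that is $L$-null but not $\{n_*\}$-null. Then $S_E$ carries $N$-twins whenever (M) fails.*

**Proof:** Choose a parity for which the sum in (M) is finite. Let $L$ consist of $0$ and the elements of $N$ of this parity, and choose $n_*\notin L$ of the same parity. Let $\mu$ be the corresponding measure and $\check\mu$ its image under $x\mapsto-x$. Then $\mu+(-1)^{n_*}\check\mu$ is $(N\cup\{0\})$-null but not $\{n_*\}$-null. Its positive and negative parts have the same non-zero mass, and normalizing them gives twins. ∎

The next lemma provides the radial steps. Its proof uses the classical device of multiplying by sine quotients, compare [13]. For a measure $\tau$ on $\mathbb R$ we write $\hat\tau(z):=\int e^{-zs}d\tau(s)$.

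**Lemma 4.3** *Let $L$ be thin and $n_*\in\mathbb N\setminus L$. Let $I_0,I_1,\ldots\subset[0,\infty)$ be compact intervals of positive length with $\sum_j\max I_j<\infty$. Then there are integers $m_{-1}:=-1$ and $n_*\le m_0<m_1<\cdots$, numbers $h_j>0$, and numbers $C_j\ge1$ with $\prod_jC_j<\infty$, such that the following holds. For each $j\geq0$, every finite $h_j$-dense subset of $I_j$ carries a measure $\tau_j$ with*
$$\|\tau_j\|\le C_j,\qquad\hat\tau_j(n_*)=1,\qquad\hat\tau_j(n)=0\quad\text{for } n\in L_j:=L\cap(m_{j-1},m_j]. \tag{3}$$

**Proof:** The entire function $b(z):=(1-z)(1-e^{-4z})/(4z)$ satisfies $b(0)=1$ and $b(1)=0$. The elementary inequality $\sin^{-2}\theta\ge\theta^{-2}+1/3$ gives
$$|b(it)|^2=(1+t^2)\frac{\sin^2(2t)}{(2t)^2}\le1,\qquad t\in\mathbb R.$$
In particular, $|b(it)-1|\le c|t|$ for all real $t$ and an absolute constant $c$. For $\lambda>0$ and a smooth, compactly supported $\varphi$, define
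$$T_\lambda\varphi(s):=\frac\lambda4\int_0^{4/\lambda}\Big(\varphi(s-t)-\frac1\lambda\varphi'(s-t)\Big)dt.$$
This operator multiplies the Laplace transform by $b(z/\lambda)$ and extends the support to the right by at most $4/\lambda$.

Fix $j\ge1$ and a smooth probability density $\varphi$ supported in the left half of $I_j$. Let $\Lambda\subset(0,\infty)$ be finite, put $\kappa:=\sum_{\lambda\in\Lambda}1/\lambda$, and let $g:=\big(\prod_{\lambda\in\Lambda}T_\lambda\big)\varphi$. Then $\int g=1$, and $\int e^{-\lambda s}g(s)\,ds=0$ for $\lambda\in\Lambda$. Since all factors have modulus at most one, we have $|\prod_\lambda b(i\xi/\lambda)-1|\le c\kappa|\xi|$ for real $\xi$. Plancherel's theorem thus gives $\|g-\varphi\|_2\le c\kappa\|\varphi'\|_2$. Consequently, there is a $\kappa_j>0$, independent of $\Lambda$, such that $\kappa\le\kappa_j$ implies $\operatorname{supp}g\subset I_j$ and $\|g\|_1\le1+2^{-j}$.

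Since $L$ is thin, we can choose $n_*\le m_0<m_1<\cdots$ with
$$\sum_{n\in L,\ n>m_{j-1}}\frac1{n-n_*}\le\kappa_j,\qquad j\ge1.$$
For $j\ge0$, let $V_j\subset C(I_j)$ be spanned by the linearly independent functions $e^{-ns}$, $n\in L_j\cup\{n_*\}$. Let $\psi_j$ be the functional on $V_j$ that returns the coefficient of $e^{-n_*s}$. For $j\ge1$, it is represented by the density $e^{n_*s}g(s)$, where $g$ belongs to $\Lambda=L_j-n_*$. Hence $\|\psi_j\|\le(1+2^{-j})e^{n_*\max I_j}$ for $j\geq1$.

Since $V_j$ is finite-dimensional, there is an $h_j>0$ such that $\max_{I_j}|v|\le(1+2^{-j})\max_D|v|$ for all $v\in V_j$ and all finite $h_j$-dense sets $D\subset I_j$. By the Hahn–Banach theorem, $\psi_j$ is represented by a measure on $D$ of norm at most $C_j:=\max\{1,(1+2^{-j})\|\psi_j\|\}$. The product of these numbers is finite. ∎

We now turn to the sweeps. Let $F$ be a Banach space and $B:=B_F$. The *weak polynomial topology*, see [4, 9], is the coarsest topology on $F$ for which all polynomials are continuous. We mark topological notions that refer to it by the prefix "p". It lies between the weak topology and the norm topology, and the maps $x\mapsto tx+x_0$ with $t\ne0$ are p-homeomorphisms.

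**Lemma 4.4** *Let $A\subset F$ be norm-open, and let $x$ lie in the p-closure of $A$. For all $m\in\mathbb N$ and $\delta>0$ there is a finitely supported measure $\nu$ on $A$ such that $\|\nu\|\le1+\delta$ and $\int Q\,d\nu=Q(x)$ for all polynomials $Q$ of degree at most $m$.*

**Proof:** Put $\Phi(y):=(1,y,y^{\otimes2},\dots,y^{\otimes m})$, where the tensor products are algebraic. On $Z:=\operatorname{span}\Phi(A)$ consider the seminorm
$$\pi(z):=\inf\Big\{\sum_i|c_i|: z=\sum_ic_i\Phi(y_i)\text{ with finitely many }y_i\in A\Big\}.$$
Fix $a\in A$. For $y\in F$, the map $t\mapsto\Phi(a+t(y-a))$ is a polynomial of degree at most $m$. Lagrange interpolation at $m+1$ small values of $t$ shows that $\Phi(y)\in Z$. The same nodes work for all $y$ in a given bounded set, so $\pi\circ\Phi$ is bounded on bounded sets.

By the Hahn–Banach theorem, there is a linear functional $\psi$ on $Z$ with $|\psi|\le\pi$ and $\psi(\Phi(x))=\pi(\Phi(x))$. The function $R:=\psi\circ\Phi$ is a sum of diagonals of symmetric multilinear forms, and it is bounded on bounded sets. By interpolation and polarization these forms are bounded, so $R$ is a polynomial. Since $|R|\le1$ on $A$, we also have $|R(x)|\le1$, that is, $\pi(\Phi(x))\le1$. A representation of $\Phi(x)$ with $\sum|c_i|\le1+\delta$ now gives $\nu:=\sum c_i\delta_{y_i}$. ∎

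For $\eta,\varepsilon>0$, let $G(\eta,\varepsilon)$ be the set of all $y\in F$ with $\|y\|<1$ that have a p-open neighborhood $U$ with
$$\operatorname{diam}(U\cap e^\varepsilon B)\le\eta.$$
This set is norm-open. The point of the following lemma is that $\varepsilon$ depends on $r$ and $\eta$ only. This will allow us to fix the intervals in Lemma 4.3 before the degrees $m_j$ are known.

**Lemma 4.5** *Let $F$ be isomorphic to a uniformly convex space or to $\ell_1$, and let $r\in(0,1)$ and $\eta>0$. Then, for all sufficiently small $\varepsilon>0$, the p-closure of $G(\eta,\varepsilon)$ contains $rB$.*

**Proof:** Let $|\cdot|\le\|\cdot\|$ be an equivalent norm that is uniformly convex or makes $F$ isometric to $\ell_1$. We first show that there is a $\gamma\in(0,1)$ such that every $y\in B$ has a weakly open neighborhood $V_y$ with
$$z\in V_y\ \text{ and }\ |z|\le|y|+\gamma\quad\Longrightarrow\quad\|z-y\|\le\eta/2. \tag{4}$$
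By the equivalence of the norms, it suffices to obtain $|z-y|\le\alpha$ for a given $\alpha\in(0,1)$.

In $\ell_1$, choose a finite set of coordinates outside of which $y$ has norm at most $\gamma$. Let $V_y$ consist of all $z$ for which $z-y$ has norm less than $\gamma$ on these coordinates. If $z\in V_y$ and $|z|\le|y|+\gamma$, then $z$ has norm at most $3\gamma$ on the remaining coordinates. Thus $|z-y|\le5\gamma$.

In the uniformly convex case, choose a functional $\ell$ of dual norm one with $\ell(y)=|y|$, and let $V_y:=\{\ell>|y|-\gamma\}$. Let $\omega>0$ be the modulus of convexity at $\alpha/2$. Suppose that $z\in V_y$, $|z|\le|y|+\gamma$ and $|z-y|>\alpha$. Then $\alpha/2<|y|+\gamma\le2$, and hence
$$|y|-\gamma/2<|(y+z)/2|\le(|y|+\gamma)(1-\omega)\le|y|+\gamma-\alpha\omega/2.$$
This is impossible for $\gamma\le\alpha\omega/3$. So (4) holds in both cases.

Now put $\theta:=\gamma/9$, and let $\varepsilon>0$ satisfy $e^\varepsilon\le2$ and $\theta r+(1-\theta)e^\varepsilon<1$. Let $x\in rB$, and let $W$ be a p-open neighborhood of $x$. Define
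$$M:=\inf_U\ \sup\{|z|:z\in U\cap e^\varepsilon B\},$$
where $U$ runs through the p-open neighborhoods of $x$. After shrinking $W$, we have $|z|<M+\gamma/3$ on $W\cap e^\varepsilon B$.

The map $Tz:=\theta x+(1-\theta)z$ is p-continuous and fixes $x$. It sends $e^\varepsilon B$ into the open unit ball and moves the points of $e^\varepsilon B$ by at most $3\theta=\gamma/3$. Since $T^{-1}(W)$ is a p-open neighborhood of $x$, it contains some $y'\in e^\varepsilon B$ with $|y'|>M-\gamma/3$. Then $y:=Ty'$ satisfies $y\in W$, $\|y\|<1$ and $|y|>M-2\gamma/3$. It follows that $|z|<|y|+\gamma$ on $W\cap e^\varepsilon B$. By (4), the set $W\cap V_y\cap e^\varepsilon B$ has diameter at most $\eta$. Hence $y\in W\cap G(\eta,\varepsilon)$. ∎

Assumption b) enters only through the following standard observation.

**Lemma 4.6** *Suppose that $F$ has no separating polynomial. If $\|x\|<1$ and $U$ is a p-open neighborhood of $x$, then $\operatorname{diam}(U\cap B)\ge1-\|x\|$.*

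**Proof:** Expanding polynomials around $x$, we find a $\delta>0$ and homogeneous polynomials $R_1,\dots,R_l$ of degrees $d_i\ge1$ such that $x+v\in U$ whenever $\max_i|R_i(v)|<\delta$. With $d:=d_1\cdots d_l$, the polynomial $\sum_iR_i^{2d/d_i}$ is homogeneous and non-negative. As it is not separating, its infimum over the sphere of radius $1-\|x\|$ is zero. So some $v$ on this sphere satisfies $x+v\in U\cap B$. ∎

***Proof of Theorem 2.3:*** By Proposition 2.1 and Lemmas 4.1 and 4.2, it suffices to construct, for a thin $L$ and $n_*\in\mathbb N\setminus L$, a measure on $S_F$ that is $L$-null but not $\{n_*\}$-null.

Put $\varepsilon_0:=1$. By Lemma 4.5, we can recursively choose $\varepsilon_j\in(0,2^{-j}]$ such that
$$e^{-\varepsilon_{j-1}/2}B\ \text{ lies in the p-closure of }\ G_j:=G(2^{1-j},\varepsilon_j),\qquad j\ge1. \tag{5}$$
Lemma 4.3, applied to $I_j:=[\varepsilon_j/2,\varepsilon_j]$, gives integers $m_j$ and finitely supported measures $\tau_j$ on $I_j$ satisfying (3). Fix $x_0\in S_F$. We construct finite sets $X_j$ and measures $\mu_j$ on them with the following properties:

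1. $X_j\subset e^{-\varepsilon_j/2}B$, and each $x\in X_j$ has a p-open neighborhood $U_x$ with $\operatorname{diam}(U_x\cap B)\le2^{1-j}$.
2. $\mu_j$ is $(L\cap[0,m_j])$-null, and $\int Q\,d\mu_j=Q(x_0)$ for all $n_*$-homogeneous polynomials $Q$.
3. If $j\ge1$, then $\|\mu_j\|\le(1+2^{-j})C_j\|\mu_{j-1}\|$, and each point of $X_j$ has distance at most $5\cdot2^{-j}$ from $X_{j-1}$.

Let $\mu_0$ be the image of $\tau_0$ under $s\mapsto e^{-s}x_0$, and let $X_0$ be its support. Property 1 holds with $U_x=F$, and property 2 follows from (3).

Now let $j\ge1$. By (5), each $x\in X_{j-1}$ lies in the p-closure of the norm-open set $U_x\cap G_j$. Lemma 4.4 provides a finitely supported measure $\nu_x$ on this set with $\|\nu_x\|\le1+2^{-j}$ that represents $x$ up to degree $m_{j-1}$. Put $\nu:=\sum_x\mu_{j-1}(\{x\})\nu_x$, and let $\mu_j$ be the image of $\tau_j\otimes\nu$ under $(s,y)\mapsto e^{-s}y$. Let $X_j$ consist of the points $e^{-s}y$ with $s\in\operatorname{supp}\tau_j$ and $y\in\bigcup_x\operatorname{supp}\nu_x$.

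For an $n$-homogeneous polynomial $Q$ we have
$$\int Q\,d\mu_j=\hat\tau_j(n)\int Q\,d\nu,$$
and the last integral equals $\int Q\,d\mu_{j-1}$ if $n\le m_{j-1}$. Together with (3), this gives property 2. The bound on $\|\mu_j\|$ is immediate.

Next, consider $e^{-s}y\in X_j$ with $y\in\operatorname{supp}\nu_x$. Its norm is at most $e^{-\varepsilon_j/2}$. Both $x$ and $y$ lie in $U_x\cap B$, so
$$\|e^{-s}y-x\|\le s+2^{2-j}\le5\cdot2^{-j}.$$
Since $y\in G_j$, there is a p-open $U\ni y$ with $\operatorname{diam}(U\cap e^{\varepsilon_j}B)\le2^{1-j}$. Then $e^{-s}U$ is a p-open neighborhood of $e^{-s}y$, and $e^{-s}U\cap B=e^{-s}(U\cap e^sB)$ has diameter at most $2^{1-j}$. This proves properties 1 and 3.

By property 3, all points of $\bigcup_{i>j}X_i$ lie within $5\cdot2^{-j}$ of the finite set $X_j$. Hence the closure $Y$ of $\bigcup_jX_j$ is compact. Property 3 also shows that $\sup_j\|\mu_j\|<\infty$. A subsequence of $(\mu_j)$ therefore converges in the weak* topology of $C(Y)'$ to a measure $\mu$. By property 2, $\mu$ is $L$-null, and $\int\ell^{n_*}d\mu=\ell(x_0)^{n_*}\neq0$ for a suitable $\ell\in E'$.

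Finally, property 1 and Lemma 4.6 give $0\le1-\|x\|\le2^{1-j}$ on $X_j$. It follows that $\int f(x)(1-\|x\|)\,d\mu(x)=0$ for all $f\in C(Y)$. Thus $\mu$ is carried by the compact set $Y\cap S_F$. ∎

***Proof of Theorem 2.2:*** The spaces $L_p(\nu)$ and $C(\Omega)$ have the approximation property. For even $p$, apply Theorem 2.4 with the single polynomial $Q(x)=\int x^pd\nu$. For countable $\Omega$, apply it with the point evaluations. The necessity of (I) is part of Proposition 2.1.

For the remaining cases we use classical facts, see [1]. An infinite-dimensional $L_p(\nu)$ contains $\ell_p$, and $\ell_\infty$ contains $\ell_1$. For uncountable $\Omega$, the space $C(\Omega)$ is isomorphic to $C[0,1]$ by Milyutin's theorem, and so it contains an isomorphic copy of $\ell_1$. In each case, and for every equivalent norm, $E$ thus has a subspace isomorphic to some $\ell_q$, where $q\in[1,\infty)$ is not an even integer. This subspace satisfies a), and it satisfies b) by Kurzweil's theorem. Now apply Theorem 2.3. ∎

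The last proof cannot use a maximum principle, since $E$ may be a Hilbert space. Instead, it uses well-separated finite sets with equal moments. These come from the familiar construction of $m$-wise independent random variables by polynomials over finite fields [10].

***Proof of Theorem 2.5:*** *Step 1: Euclidean blocks.* Let $q$ be an odd prime and $m:=(q-1)/2$. For a polynomial $f$ over $\mathbb F_q$ of degree at most $m$, define the unit vector
$$v_f:=q^{-1/2}\sum_{t\in\mathbb F_q}e_{(t,f(t))}\in\mathbb R^{\mathbb F_q\times\mathbb F_q}.$$
Distinct $f$ and $g$ agree in at most $m$ points, so $0\le\langle v_f,v_g\rangle\le1/2$.

We call the coefficient $a\in\{0,\dots,q-1\}$ of $t^m$ the *class* of $f$. If $f$ is uniformly distributed in one class, then its values at any $m$ distinct points are independent and uniform. A monomial of degree at most $m$ in the coordinates of $v_f$ depends on at most $m$ of these values. Hence, for every real polynomial $R$ of degree at most $m$,
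$$\text{the average of $R(v_f)$ over a class does not depend on the class.} \tag{6}$$

*Step 2: Placing the blocks in $E$.* Choose $x_0\in S_E$ and $\ell_0\in E'$ with $\|\ell_0\|=\ell_0(x_0)=1$. We enumerate all pairs $(j,q)$, where $j\in\mathbb N_0$ and $q$ is an odd prime. For one pair after the other, we construct a finite set $U_{j,q}\subset B_E$ and functionals $u^*\in E'$, $u\in U_{j,q}$, by Mazur's method.

Let $V$ be the span of $x_0$ and all earlier vectors. Choose finitely many functionals $\ell_i$ of norm one such that $\|w\|\le2\max_i|\ell_i(w)|$ on $V$. The joint kernel of these, of $\ell_0$, and of all earlier $u^*$ is infinite-dimensional. By Dvoretzky's theorem [1], there is a linear map $J$ from $\mathbb R^{\mathbb F_q\times\mathbb F_q}$ into this kernel with $\|v\|_2/2\le\|Jv\|\le\|v\|_2$.

For $w\in V$ we have $\|w\|\le2\|w+Jv\|$, and thus $\|v\|_2\le6\|w+Jv\|$. Let $U_{j,q}$ be the set of all $Jv_f$. For $u=Jv_f$, let $u^*$ be a Hahn–Banach extension of $w+Jv\mapsto\langle v,v_f\rangle$. Then
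$$\|u^*\|\le6,\qquad u^*(u)=1,\qquad u^*(x_0)=\ell_0(u)=0.$$
Moreover, $0\le u^*(u')\le1/2$ for $u'\ne u$, and $u^*(u')=0$ if $u$ and $u'$ belong to different blocks.

*Step 3: The norm.* Choose $\eta_j>0$ with a small sum $\eta:=\sum_{j\ge0}\eta_j<1$. Put $c:=\sum_j\eta_j^2<1$ and $\varepsilon_j:=\eta_j^2/2$. For $u\in U_{j,q}$ of class $a$, let $s(u):=\varepsilon_ja/q$. For a sequence $\mathbf u=(u_j)_{j\ge0}$ with $u_j\in\bigcup_qU_{j,q}$, define $s(\mathbf u):=\sum_js(u_j)$ and
$$x(\mathbf u):=e^{-s(\mathbf u)}\Big(x_0+\sum_j\eta_ju_j\Big),\qquad \ell_{\mathbf u}:=e^{s(\mathbf u)}\Big((1-c)\ell_0+\sum_j\eta_ju_j^*\Big).$$
Given two sequences, put $\Delta:=\sum_{j:u_j\ne u_j'}\varepsilon_j$. Then
$$0\le\ell_{\mathbf u}(x(\mathbf u'))=e^{s(\mathbf u)-s(\mathbf u')}\Big(1-\sum_j\eta_j^2\big(1-u_j^*(u_j')\big)\Big)\le e^\Delta(1-\Delta)\le1,$$
and the value is $1$ if $\mathbf u=\mathbf u'$. Since $\|x(\mathbf u)\|\le1+\eta$, all points $x(\mathbf u)$ lie on the unit sphere of the norm
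$$\|x\|_*:=\max\Big\{\frac{\|x\|}{1+\eta},\ \sup_{\mathbf u}|\ell_{\mathbf u}(x)|\Big\}.$$
Furthermore, $\|\ell_{\mathbf u}\|\le e^{c/2}(1+6\eta)$, so this norm satisfies the required bounds if $\eta$ is small. It does not depend on $N$.

*Step 4: The measure.* Let $L$ be thin and $n_*\in\mathbb N\setminus L$. Apply Lemma 4.3 to $I_j:=[0,\varepsilon_j]$, and choose odd primes $q_j$ with $(q_j-1)/2\ge m_j$ and $\varepsilon_j/q_j<h_j$. We obtain measures $\tau_j$ on $\{\varepsilon_ja/q_j:0\le a<q_j\}$ that satisfy (3). Let $\beta_j$ be the measure on $U_{j,q_j}$ that spreads the mass $\tau_j(\{\varepsilon_ja/q_j\})$ uniformly over the class $a$. Then $\|\beta_j\|\le C_j$.

The set $X:=\{x(\mathbf u):\mathbf u\in\prod_jU_{j,q_j}\}$ is a continuous image of a product of finite sets, and hence compact. Fix vectors $u_j^0\in U_{j,q_j}$ of class $0$. Let $\mu_l$ be the image of $\beta_0\otimes\dots\otimes\beta_l$ under
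$$(u_0,\dots,u_l)\mapsto x(u_0,\dots,u_l,u^0_{l+1},u^0_{l+2},\dots).$$
These measures are bounded in norm, so a subsequence has a weak* limit $\mu$ on $X$.

Let $n\in L_j$, let $Q$ be an $n$-homogeneous polynomial, and let $l\ge j$. If all variables except $u_j=Jv_f$ are fixed, then $Q(x(\mathbf u))=e^{-ns(u_j)}R(v_f)$ for a polynomial $R$ of degree at most $n\le m_j$. By (6), the integral of this function with respect to $\beta_j$ is a multiple of $\hat\tau_j(n)=0$. Hence $\int Q\,d\mu_l=0$, and so $\mu$ is $L$-null. On the other hand,
$$\int\ell_0^{n_*}d\mu_l=\prod_{j\le l}\hat\tau_j(n_*)=1$$
for all $l$, so $\mu$ is not $\{n_*\}$-null. Lemma 4.2, applied to $(E,\|\cdot\|_*)$, completes the proof. ∎
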